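# The Limits of Interaction in Distributed PCA with RBF Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how accurately $J$ agents, holding different features of $T$ samples, can compute a fixed number of leading eigenvectors of the RBF kernel matrix. We assume an eigengap proportional to $T$ and local eigenvalues that decay like $Ti^{-\delta}$ with $\delta\ge1$. Feature dimensions are unrestricted, messages are broadcast, and randomness is shared. With $JbT$ bits, $1\le b\le cT$, every protocol has worst-case error $\Omega(\min\{Jb^{1/2-2\delta},J^{-1}b^{-3/2}\})$, however many rounds it uses. A three-round algorithm attains this error with a polylogarithmic factor more bits. For fixed $J$, one-shot protocols cannot beat the rate $b^{-\delta}$ of the algorithm of He, Lv, Yang and Huang, so interaction raises the exponent from $\delta$ to exactly $2\delta-1/2$. With the eigengap alone, an error $\epsilon$ between $C/(JT^{3/2})$ and $c/J$ costs $\tilde\Theta(TJ^{1/3}\epsilon^{-2/3})$ bits.

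## I. Introduction

Kernel principal component analysis (KPCA) [2] extracts nonlinear features from samples $x_1,\dots,x_T$ by solving

$$\max_{V\in\mathbb R^{T\times D},\ V^\top V=I}\operatorname{tr}(V^\top KV),\qquad K_{pq}=\exp(-\|x_p-x_q\|^2/2).$$

Here the width of the RBF kernel has been scaled to one. Distributed data may be split by samples (the horizontal regime) or by features (the vertical regime). In the vertical regime, $K$ is the Hadamard product $K^{(1)}\circ\cdots\circ K^{(J)}$ of the local kernel matrices.

He, Lv, Yang and Huang [1] built a one-shot algorithm, DKPCA, on this identity. Each agent sends its leading eigenpairs, and a fusion center multiplies the truncated matrices entrywise. Their error bound is $J\sqrt T$ times the largest discarded local eigenvalue, divided by the eigengap. Under polynomial eigenvalue decay, the resulting communication is polynomial in $1/\epsilon$. For the linear kernel, extra rounds remove such a cost. There $K$ is the sum of the local matrices, so subspace iteration can be distributed and converges geometrically. We ask how much extra rounds can give for the RBF kernel.

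The horizontal regime is treated in [3]. For the vertical regime there are iterative methods [4] and methods based on random features [5]. Woodruff and Zhong [6] study low-rank approximation of an entrywise function of a sum of matrices, with additive-error protocols and relative-error lower bounds. Chen and Zhang [7] find the interactive cost of feature-distributed linear regression. We know of no earlier matching bounds on the dependence on accuracy for interactive vertical KPCA.

The closest work in technique is that of Gopalan et al. [8]. They show that two parties need $\tilde\Theta(\epsilon^{-2/3})$ bits to estimate one collision probability, and they reduce sampling error by computing first-order terms locally. We borrow that debiasing idea. Like their lower bound, ours rests on the hardness of Gap-Hamming [9]–[11].

In this letter we construct data whose leading kernel eigenvector encodes $\Omega(T)$ independent multiparty Gap-Hamming problems, while every local spectrum decays at the prescribed rate. This rules out geometric convergence. We then give a three-round algorithm that matches the lower bound in $T$, $J$ and the accuracy, up to logarithms, for every decay exponent $\delta\ge1$. Both results concern fixed $D$, an eigengap of order $T$, and broadcast communication.

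## II. Distributed Kernel PCA with Interaction

### A. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order. There are $J\ge2$ agents, and agent $j$ holds a block $x_p^{(j)}$, of any dimension, of each sample $x_p$. The target $V$ consists of the first $D$ eigenvectors of $K$.

Fix $D\ge1$, $\delta\ge1$ and $0<\gamma\le1/(2D)$. Call the data *admissible* if

$$\lambda_D(K)-\lambda_{D+1}(K)\ge\gamma T,\qquad \lambda_{D+i}(K^{(j)})\le Ti^{-\delta}\quad\text{for all } i\ge1 \text{ and all } j. \tag{1}$$

For $\delta=1$ the second condition always holds, because $\operatorname{tr}K^{(j)}=T$. Constants may depend on $D,\gamma,\delta$, and a tilde hides powers of $\log(JT)$.

In a *protocol*, the agents share random coins and broadcast bits. Each bit is counted once, and the total is bounded in the worst case. The center sees the transcript and outputs $\hat V$ with $D$ orthonormal columns. The protocol is *one-shot* if each message depends only on its sender's data and the coins. It has *error* $\epsilon$ if, on every admissible input, $\|\sin\Theta(V,\hat V)\|_F\le\epsilon$ with probability at least $2/3$. Our rates involve

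$$\rho(b)=\min\{Jb^{1-2\delta},\ 1/(Jb)\}.$$

We use the Davis–Kahan theorem [12] in the following form. Let $A$ be symmetric with first $D$ eigenvectors $V_A$, and let $W$ have $D$ orthonormal columns. If $\Lambda$ is diagonal with entries at least $\lambda_{D+1}(A)+g$, where $g>0$, then

$$\|\sin\Theta(W,V_A)\|_F\le\|AW-W\Lambda\|_F/g. \tag{2}$$

### B. Three-round algorithm for kernel PCA

The agents first agree on a rough kernel matrix $\hat K$. Up to negligible terms, the true entries are $\hat K_{pq}e^{R_{pq}}$, where $R$ is a sum of small, locally known matrices. The term linear in $R$ can be applied to a vector just as a linear kernel can. In that product, only the quadratic remainder has to be sampled.

Given $b$, take a large constant $C_*$ and put

$$\ell=\lceil C_*\log_2(JT)\rceil,\qquad L=\ell^4,\qquad m=\lceil\ell^{13}b\rceil,\qquad \rho_*=\rho(m).$$

Every transmitted number is rounded to a multiple of $2^{-\ell}$. Round 2 combines deflation with random projection [13], as Hutch++ does for traces [14]. Round 3 uses entrywise sampling [15].

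**Algorithm 1.**

**Round 1 (recentering).** Draw $\ell$ *anchor* indices independently and uniformly from $\{1,\dots,T\}$. For each sample $p$ and anchor $\alpha$, agent $j$ sends $\min\{\|x_p^{(j)}-x_\alpha^{(j)}\|^2,25L\}$. Let $g(p,\alpha)$ be the sum of these $J$ values.

*Keep* $p$ if some anchor $\alpha_p$ (take the first) has $g(p,\alpha_p)\le L-1$, and set $z_p=x_p-x_{\alpha_p}$. Otherwise set $z_p=0$. For kept $p,q$ with $g(\alpha_p,\alpha_q)\le10L$, put

$$G_{pq}=\exp\big(-\tfrac12[g(p,\alpha_q)+g(q,\alpha_p)-g(\alpha_p,\alpha_q)]\big).$$

For all other pairs put $G_{pq}=0$. The later rounds approximate the matrix $K'_{pq}=G_{pq}e^{\langle z_p,z_q\rangle}$.

**Round 2 (rough kernel).** Agent $j$ writes $z_p^{(j)}=y_p^{(j)}+r_p^{(j)}$. Here $y_p^{(j)}$ is the projection on a subspace of dimension at most $\ell m$ that minimizes $\sum_p\|r_p^{(j)}\|^2$. It sets

$$\eta_{pj}=\|r_p^{(j)}\|^2,\qquad \bar\eta_j=\frac1T\sum_p\eta_{pj},\qquad m_j=\lceil m(1+J\bar\eta_j/L)\rceil .$$

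It draws a matrix $\Psi_j$ with $m_j$ rows and independent $N(0,1/m_j)$ entries. It sends $m_j$ and, for every $p$, the number $\eta_{pj}$, the vector $\Psi_jr_p^{(j)}$, and the coordinates of $y_p^{(j)}$ in an orthonormal basis of the subspace.

From the rounded messages, everyone computes

$$S^{(j)}_{pq}=\langle y_p^{(j)},y_q^{(j)}\rangle+\langle\Psi_jr_p^{(j)},\Psi_jr_q^{(j)}\rangle,\qquad \hat K_{pq}=G_{pq}\exp\Big(\sum_jS^{(j)}_{pq}\Big),$$

and the first $D$ eigenvectors $U$ of $\hat K$. Agent $j$ knows $R^{(j)}_{pq}=\langle z_p^{(j)},z_q^{(j)}\rangle-S^{(j)}_{pq}$. With $R=\sum_jR^{(j)}$, we have $K'_{pq}=\hat K_{pq}e^{R_{pq}}$.

**Round 3 (correction).** Select each pair $p\le q$ independently with probability

$$\pi_{pq}=\min\Big\{1,\frac{m\,\omega_{pq}^2}{T\rho_*}\Big\},\qquad\text{where}\quad \omega_{pq}^2=\rho_*+\sum_j\frac{\eta_{pj}\eta_{qj}}{m_j}.$$

Agent $j$ sends $(\hat K\circ R^{(j)})U$ and the selected entries of $R^{(j)}$.

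**Output.** Let $E_1=K'-\hat K$ and $E_2=E_1-\hat K\circ R$. The center knows their selected entries. Let $\tilde E_i$ be the symmetric matrix with entries $(E_i)_{pq}/\pi_{pq}$ on selected pairs and zero elsewhere. With $Q=I-UU^\top$, the center computes

$$Y=\hat KU+\sum_j(\hat K\circ R^{(j)})U+\tilde E_2U,\qquad W=YU^\top+UY^\top Q+Q(\hat K+\tilde E_1)Q.$$

It returns the first $D$ eigenvectors $\hat V$ of $(W+W^\top)/2$.

**Approximation Analysis.** The first theorem limits all protocols, and the second shows that Algorithm 1 reaches the limit.

**Theorem 1.** *There is $c=c(D,\delta)>0$ such that the following holds for $J\ge2$ and $1\le b\le cT$. If a protocol with any number of rounds uses at most $JbT$ bits and has error $\epsilon$ on the data satisfying (1), then*

$$\epsilon\ge c\,\rho(b)/\sqrt b=c\min\{Jb^{1/2-2\delta},\ J^{-1}b^{-3/2}\}. \tag{3}$$

*If the protocol is one-shot, then*

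$$\epsilon\ge c\sqrt{\rho(b)/b}=c\min\{J^{1/2}b^{-\delta},\ J^{-1/2}b^{-1}\}. \tag{4}$$

**Theorem 2.** *For $J\ge2$ and $1\le b\le T$, Algorithm 1 can be run with $\tilde O(JbT)$ bits, and it has error $\rho(b)/\sqrt b$ on the data satisfying (1).*

Both proofs are in the supplemental materials. We also check there that DKPCA, with $r\ge D$ eigenpairs per agent, satisfies

$$\|\sin\Theta(V,\hat V)\|_F\le\frac{\sqrt D\sum_j\lambda_{r+1}(K^{(j)})}{\lambda_D(K)-\lambda_{D+1}(K)}. \tag{5}$$

Under (1) this is $O(Jr^{-\delta})$. By (4), DKPCA is therefore an optimal one-shot protocol for fixed $J$, up to logarithms. Two further rounds improve its exponent, and later rounds do not.

**Communication and Computation cost.** Solving the bounds for $b$ gives Table I.

*Table I. Optimal number of bits for error $\epsilon$ under (1).*

| Setting | Bits | Range |
|---|---|---|
| One-shot, fixed $J$ | $\tilde\Theta(T\epsilon^{-1/\delta})$ | $CT^{-\delta}\le\epsilon\le c$ |
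| Three or more rounds, fixed $J$ | $\tilde\Theta(T\epsilon^{-2/(4\delta-1)})$ | $CT^{1/2-2\delta}\le\epsilon\le c$ |
| Three or more rounds, any $J$, $\delta=1$ | $\tilde\Theta(TJ^{1/3}\epsilon^{-2/3})$ | $CT^{-3/2}\le J\epsilon\le c$ |

Suppose instead that the center must forward messages to each agent separately. Theorem 1 still holds, and the cost of Algorithm 1 grows by a factor $O(J)$. The first two rows are thus unchanged, while the last row is claimed only for broadcast. Algorithm 1 runs in polynomial time. Its logarithmic factors are large and have not been optimized.

## III. Hard Examples

Let $t\le4^{-\delta}$ be a small positive constant, and set

$$d=\lceil6000Db\rceil,\qquad n=d\lfloor T/(4Dd)\rfloor,\qquad \tau=t\min\{1/J,\ d^{1-\delta}\}.$$

We take $c$ in Theorem 1 so small that $d\le tn$ and $10Dd\le n$. Then $n\ge T/(5D)$.

Each example has $2n$ *base points*: $n$ *probes* $x_1,\dots,x_n$, and $n/d$ *landmarks* of each type $i\in\{1,\dots,d\}$.

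**Example I (any number of rounds).** Agent $j$ draws independent uniform vectors $a_p^{(j)}\in\{\pm1\}^d$, one for each probe, and sets $x_p^{(j)}=\sqrt{\tau/d}\,a_p^{(j)}$. At every agent, a landmark of type $i$ equals $\sqrt\tau$ times the $i$-th basis vector. Define

$$Z_p=\frac{\sum_{j<k}\langle a_p^{(j)},a_p^{(k)}\rangle}{\sqrt{d\binom J2}},\qquad \mu=\tau^2d^{-3/2}\sqrt{\tbinom J2}.$$

**Example II (one-shot).** Agents $j<J$ are as in Example I. Agent $J$ draws a uniform $\chi\in\{\pm1\}^d$ and holds one feature. It equals $t^{1/4}$ on probes and $t^{1/4}\chi_i$ on landmarks of type $i$. Define

$$Z_p=\frac{\sum_{j<J}\langle\chi,a_p^{(j)}\rangle}{\sqrt{(J-1)d}},\qquad \mu=\frac{\tau\sqrt{J-1}}{d}\tanh\sqrt t .$$

**The full data set.** The *core* consists of the base points and their negatives, $4n$ samples in all. We add $D-1$ groups of $4n$ samples, and one group with the remaining $T-4Dn<0.4n$ samples. Agent 1 gets an extra feature, equal to $0$ on the core and $k\zeta$ on the $k$-th group, where $\zeta$ is very large. All other features of the added samples are zero.

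**Why the examples are hard.** In Example I, the symmetry of the core cancels the linear term of the exponential, which the agents could compute separately. What survives in the eigenvector is a product of different agents' data. Up to a common shift and scale, the probe coordinates of the eigenvector are close to $\mu Z_p/2$ on average. An error much smaller than $\mu$ would reveal $Z=(Z_1,\dots,Z_n)$, and that takes a constant fraction of the agents' $Jnd$ random bits. In Example II, an agent who speaks once does not know which direction $\chi$ matters.

## IV. Conclusion

For fixed $D$, an eigengap of order $T$ and polynomial decay of the local spectra, we have matched upper and lower bounds for vertical RBF KPCA with broadcast communication, up to logarithms. For a fixed number of agents, the best error exponent is $\delta$ in one round and $2\delta-1/2$ in three or more. The sharp dependence on smaller eigengaps remains open, as does the dependence on $J$ without broadcast.

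## Supplemental Materials

### A. Proof of Theorem 1

In this part, $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. For a random scalar, vector or matrix, write $\|X\|_{L^2}=(\mathbb E\|X\|_F^2)^{1/2}$. In both examples the $Z_p$ are i.i.d. with mean $0$ and variance $1$. In Example II this holds because their joint law given $\chi$ does not depend on $\chi$. Each example has finitely many outcomes, so limits as $\zeta\to\infty$ are uniform.

**Lemma 1.** *For small $t$ and large $\zeta$, every outcome of both examples is admissible.*

*Proof.* As $\zeta\to\infty$, $K$ tends to a block diagonal matrix made of the core block $K_0$ and all-ones blocks. The core points share one squared norm, which is at most $2\sqrt t$. So all entries of $K_0$ are at least $0.9$, and $\lambda_1(K_0)\ge3.6n$. Since the trace is $4n$, we get $\lambda_2(K_0)\le0.4n$. The limiting eigengap is at least $3.2n>T/(2D)$.

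The nonzero eigenvalues of $K^{(j)}$ are those of the sum of the outer products of the kernel feature vectors. The added groups contribute rank at most $D$ to this sum. Hence $\lambda_{D+i}(K^{(j)})\le\lambda_i(K_0^{(j)})$, where $K_0^{(j)}$ is the local core block. It remains to show $\lambda_i(K_0^{(j)})\le Ti^{-\delta}$ for $i\ge2$.

For agent $J$ in Example II, this block has rank two, and $\lambda_2=2n(1-e^{-2\sqrt t})\le T2^{-\delta}$.

For every other agent the local core points have squared norm $\tau$. If $B$ is their Gram matrix, then

$$K_0^{(j)}=e^{-\tau}\sum_{l\ge0}B^{\circ l}/l!.$$

All terms are positive semidefinite. Those with $l<k$ have total rank at most $r_k=1+d+\dots+d^{k-1}$, and the others have total trace at most $T\tau^k$. Given $i\ge2$, choose $k\ge1$ with $2r_k\le i<2r_{k+1}\le4d^k$. Then $(i-r_k)\lambda_i\le T\tau^k$. Using $\tau\le4^{-\delta}d^{1-\delta}$, we obtain

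$$\lambda_i\le\frac{2T\tau^k}{i}\le\frac{T(4d^k)^{1-\delta}}{i}\le Ti^{-\delta}.\qquad\blacksquare$$

The matrix $K_0$ has positive entries. Its leading eigenvector is therefore unique up to scale and takes equal values at $x_p$ and $-x_p$. Write the projection of the all-ones vector on this eigenvector as $(w,w)$, with $w\in\mathbb R^{2n}$. Let $w_P\in\mathbb R^n$ be the probe part of $w$, and let $H=I-\mathbf 1\mathbf 1^\top/n$.

**Lemma 2.** *In both examples, $\mathbb E\|2Hw_P/\mu-Z\|\le C_0\sqrt{tn}$ for an absolute constant $C_0$.*

*Proof.* In Example I let $J'=J$ and $h=0$. In Example II let $J'=J-1$ and $h=\tanh\sqrt t$. For base points $p,q$, put

$$\xi_{pq}=\sum_{j\le J'}\langle x_p^{(j)},x_q^{(j)}\rangle,\qquad s=J'\tau^2/d\le t^2/d.$$

Always $|\xi_{pq}|\le t$. If $p$ is a probe and $q\ne p$, then $\xi_{pq}$ is a weighted sum of independent signs with variance $s$. By Khintchine's inequality, $\|\xi_{pq}^k\|_{L^2}\lesssim s^{k/2}$ for $k\le4$.

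On vectors of the form $(v,v)$, the matrix $K_0$ acts as a positive multiple of $[\cosh\langle x_p,x_q\rangle]$. This in turn is a positive multiple of

$$N_{pq}=\cosh\xi_{pq}+h\,\chi(p)\chi(q)\sinh\xi_{pq},$$

where $\chi(q)$ is the sign of agent $J$'s feature in Example II. So $w$ is the projection of $\mathbf 1$ on the leading eigenvector of $N$. Call its eigenvalue $\lambda$.

The matrix $E=N-\mathbf 1\mathbf 1^\top$ has a constant diagonal $\theta$, and $|E_{pq}|\le2|\xi_{pq}|\le2t$. Thus, for every outcome,

$$\lambda-\theta=2n(1+O(t)),\qquad \lambda_2(N)\le4nt. \tag{6}$$

Landmarks of different types have $\xi_{pq}=0$. Counting the remaining entries gives

$$\|E\|_{L^2}^2\lesssim n^2t^2/d+nt^2+n^2s\lesssim n^2t^2/d.$$

Apply (2) to $N$, with $W=\mathbf 1/\sqrt{2n}$ and $\Lambda=2n$. It gives $\|w-\mathbf 1\|\lesssim\|E\|_F/\sqrt n$, so

$$\|w-\mathbf 1\|_{L^2}\lesssim t\sqrt{n/d}. \tag{7}$$

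Let $F$ consist of the probe rows of $E$, with the diagonal entries set to zero. Applying $H$ to the probe rows of $Nw=\lambda w$ gives

$$(\lambda-\theta)Hw_P=HF\mathbf 1+HF(w-\mathbf 1). \tag{8}$$

We claim that, for a number $\beta$ independent of $p$,

$$\|F_{pq}\|_{L^2}\lesssim\mu\sqrt d,\qquad \|(F\mathbf 1)_p-\beta-n\mu Z_p\|_{L^2}\lesssim n\mu\sqrt t. \tag{9}$$

In Example I, $\mu\asymp s/\sqrt d$ and $F_{pq}=\xi_{pq}^2/2+O(\xi_{pq}^4)$ for $q\ne p$. This gives the first bound. The row sum has three parts.

- The quadratic terms over landmarks sum exactly to $\frac{n\tau^2}{2d^2}\|\sum_ja_p^{(j)}\|^2=ns/2+n\mu Z_p$.
- The quadratic terms over other probes are independent given $x_p$, each with mean $s/2$. Their centered sum has $L^2$ norm $\lesssim s\sqrt n\asymp n\mu\sqrt{d/n}$.
- The remainders have total $L^2$ norm $\lesssim ns^2\lesssim n\mu t^2$.

In Example II, $\mu=h\sqrt{s/d}$ and $F_{pq}=h\chi(q)\xi_{pq}+O(\xi_{pq}^2)$ for $q\ne p$. Since $\sqrt s\lesssim h$, the first bound follows. Again there are three parts.

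- The linear terms over landmarks sum exactly to $n\mu Z_p$.
- The linear terms over other probes are centered and independent given $x_p$. Their sum has $L^2$ norm at most $h\sqrt{ns}=n\mu\sqrt{d/n}$.
- The remainders have total $L^2$ norm $\lesssim ns=n\mu\sqrt{sd}/h\lesssim n\mu\sqrt t$.

As $d\le tn$, this proves (9).

By (7), (9) and Cauchy–Schwarz, $\mathbb E\|F(w-\mathbf 1)\|\lesssim n^{3/2}\mu t$. Also $H\mathbf 1=0$ and $\|HZ-Z\|_{L^2}=1\le\sqrt{tn}$. Substituting in (8) gives

$$\mathbb E\Big\|\frac{\lambda-\theta}{n\mu}Hw_P-Z\Big\|\lesssim\sqrt{tn}.$$

The lemma follows from (6) and $\mathbb E\|Z\|\le\sqrt n$. $\blacksquare$

The next lemma is a form of the Gap-Hamming bound for many parties and many copies. The idea of bounding the second moment of an inner product on a rectangle appears in Vidick's two-party proof [10]. We prove the version we need directly.

**Lemma 3.** *Let $\Pi$ be the transcript and coins of a protocol with at most $JbT$ bits. In Example II, assume that the protocol is one-shot. Then*

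$$\mathbb E\big\|\mathbb E[Z\mid\Pi]\big\|^2\le12bT/d\le n/100.$$

*Proof.* First consider any random $a\in\{\pm1\}^d$. Let $\Sigma$ be its covariance and $\kappa=d\ln2-\operatorname{Ent}(a)$ its Shannon entropy deficit. Put $f_i=\mathbb E[a_i\mid a_1,\dots,a_{i-1}]$. The chain rule, Pinsker's inequality and Jensen's inequality give

$$\|\mathbb Ea\|^2\le\sum_i\mathbb Ef_i^2\le2\kappa. \tag{10}$$

The variables $e_i=a_i-f_i$ are centered and orthogonal, with $\mathbb Ee_i^2=1-\mathbb Ef_i^2\le1$. Moreover,

$$\mathbb E\langle a-\mathbb Ea,e\rangle=\sum_i\mathbb Ee_i^2\ge d-2\kappa.$$

Expand this inner product in an eigenbasis of $\Sigma$ and apply Cauchy–Schwarz to each term. For $S=\Sigma^{1/2}$ we get $\operatorname{tr}S\ge d-2\kappa$. Since $\operatorname{tr}\Sigma\le d$, it follows that $\|S-I\|_F^2\le4\kappa$. For two such distributions,

$$\operatorname{tr}(SS')=\operatorname{tr}S+\operatorname{tr}S'-d+\operatorname{tr}[(S-I)(S'-I)]\ge d-4(\kappa+\kappa').$$

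Because $\|SS'-I\|_F^2\ge0$, we conclude that

$$\operatorname{tr}(\Sigma\Sigma')=\|SS'\|_F^2\ge2\operatorname{tr}(SS')-d\ge d-8(\kappa+\kappa'). \tag{11}$$

Now fix the coins. The inputs that produce a given transcript form a product set, so the agents' inputs remain independent given $\Pi$. Let $\Sigma_{pj}$ and $\kappa_{pj}$ be the covariance and deficit of $a_p^{(j)}$ given $\Pi$. By subadditivity of entropy,

$$\mathbb E\sum_{p,j}\kappa_{pj}\le\operatorname{Ent}(\Pi)\le JbT\ln2. \tag{12}$$

In Example I, expand $\sum_{j<k}\langle a_p^{(j)},a_p^{(k)}\rangle$ around the conditional means. By conditional independence, the centered bilinear terms are uncorrelated with each other and with the linear terms. So (11) gives

$$\operatorname{Var}(Z_p\mid\Pi)\ge\frac{\sum_{j<k}\operatorname{tr}(\Sigma_{pj}\Sigma_{pk})}{d\binom J2}\ge1-\frac{16}{Jd}\sum_j\kappa_{pj}.$$

The law of total variance and (12) yield $\mathbb E\|\mathbb E[Z\mid\Pi]\|^2\le16\ln2\cdot bT/d$.

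In Example II, the vector $\nu_{pj}=\mathbb E[a_p^{(j)}\mid\Pi,\chi]$ depends only on agent $j$'s message. These vectors are centered, independent over $j$, and independent of $\chi$. By (10) and (12),

$$\mathbb E\big\|\mathbb E[Z\mid\Pi,\chi]\big\|^2=\frac{\sum_{p}\sum_{j<J}\mathbb E\|\nu_{pj}\|^2}{(J-1)d}\le4\ln2\cdot bT/d.$$

Jensen's inequality removes the conditioning on $\chi$. In both cases we finish by averaging over the coins and using $T\le5Dn$ and $d\ge6000Db$. $\blacksquare$

*Proof of Theorem 1.* Suppose that a protocol has error $\epsilon\le\mu/100$. Let $\mathbf 1_0$ be the indicator vector of the core, and let $y$ be the probe part of $\hat V\hat V^\top\mathbf 1_0$.

As $\zeta\to\infty$, $VV^\top\mathbf 1_0$ tends to $(w,w,0)$. Also $\|\hat V\hat V^\top-VV^\top\|\le\|\sin\Theta(V,\hat V)\|_F$ and $\|\mathbf 1_0\|=2\sqrt n$. So for large $\zeta$, success of the protocol implies $\|y-w_P\|\le\mu\sqrt n/40$. The estimate $\hat Z=2Hy/\mu$ then lies within $\sqrt n/20$ of $2Hw_P/\mu$.

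Put $u=\hat Z/\|\hat Z\|$, or $u=0$ if $\hat Z=0$. Since $u$ is a function of $\Pi$, Lemma 3 gives

$$\mathbb E\langle u,Z\rangle\le\sqrt n/10. \tag{13}$$

Each $Z_p$ is a polynomial of degree two in independent signs, so Bonami's lemma [16] gives $\mathbb EZ_p^4\le81$. Therefore

$$\mathbb E\big|\|Z\|-\sqrt n\big|\le\mathbb E\big|\|Z\|^2-n\big|/\sqrt n\le9\le9\sqrt{tn}.$$

On success we use $\langle u,Z\rangle\ge\|Z\|-2\|\hat Z-Z\|$, and on failure $\langle u,Z\rangle\ge-\|Z\|$. By Lemma 1, success has probability at least $2/3$. With Lemma 2, this gives

$$\mathbb E\langle u,Z\rangle\ge\Big(\frac13-\frac1{10}-(9+2C_0)\sqrt t\Big)\sqrt n .$$

For small $t$ this contradicts (13). Hence $\epsilon>\mu/100$.

Finally, $\mu\asymp t^2\rho(d)/\sqrt d$ in Example I, and $\mu\asymp t^{3/2}\sqrt{\rho(d)/d}$ in Example II. Since $d\le6001Db$, we obtain (3) and (4). $\blacksquare$

### B. Proof of Theorem 2

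In this part, $\lesssim$ hides constants that depend on $D,\gamma,\delta$ but not on $C_*$. A quantity is *negligible* if it is at most $2^{-\ell}(JT\ell)^C$ for such a constant $C$. We have $\rho_*/\sqrt m\ge(Jm)^{-2\delta}$ and $b\le T$. So for large $C_*$, every negligible quantity below is at most $\rho_*/\sqrt m$.

We first convert decay of a kernel spectrum into decay of a linear spectrum. Write $\operatorname{tail}_m(A)=\sum_{i>m}\lambda_i(A)$. The first step of the proof is the Schur product majorization of Bapat and Sunder [17].

**Lemma 4.** *Consider vectors $z_p$ with $\|z_p\|^2\le L$, where $L\ge1$. Let $B$ be their Gram matrix and $A$ their RBF kernel matrix. Then $\operatorname{tail}_m(B)\le eL\operatorname{tail}_m(A)$.*

*Proof.* Let $A_L$ have entries $\exp(-\|z_p-z_q\|^2/(2L))$. Then $A=\mathbb E[\Omega A_L\Omega^*]$, where $\Omega=\operatorname{diag}(e^{\mathrm i\langle\psi,z_p\rangle})$ and $\psi\sim N(0,(1-1/L)I)$. On Hermitian matrices, $\operatorname{tail}_m$ is concave and unitarily invariant. Hence $\operatorname{tail}_m(A)\ge\operatorname{tail}_m(A_L)$.

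The linear term of the exponential series gives $A_L\succeq\Gamma B\Gamma/L$, where $\Gamma=\operatorname{diag}(e^{-\|z_p\|^2/(2L)})\succeq e^{-1/2}I$. Thus $\lambda_i(A_L)\ge\lambda_i(B)/(eL)$ for all $i$. $\blacksquare$

**Step 1: $K'$ can replace $K$.** Call $p$ *heavy* if $\sum_qK_{pq}\ge\gamma T/2$. A heavy $p$ has at least $\gamma T/4$ samples $q$ with $K_{pq}\ge\gamma/4$, and these lie within distance $\ell$ of it. Except with probability $Te^{-\gamma\ell/4}\le0.01$, every heavy sample is thus within distance $\ell$ of an anchor. Assume this event.

Let $v$ be a column of $V$, so its eigenvalue is at least $\gamma T$. For $i\ge1$, let $\phi_i$ be the largest $|v_p|$ over samples farther than $i\ell$ from all anchors (zero if there are none). Put $\phi_0=1$. These samples are not heavy. Splitting the eigenvalue equation at distance $\ell$ gives

$$\phi_i\le\phi_{i-1}/2+e^{-\ell^2/2}/\gamma .$$

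A sample that is not kept is farther than $\sqrt{L-2}\ge(\ell-1)\ell$ from all anchors. Its row of $V$ is therefore negligible.

For kept $p,q$, we have the identity

$$\|x_p-x_q\|^2=\|x_p-x_{\alpha_q}\|^2+\|x_q-x_{\alpha_p}\|^2-\|x_{\alpha_p}-x_{\alpha_q}\|^2-2\langle z_p,z_q\rangle ,$$

and $\|z_p\|^2,\|z_q\|^2\le L$. If $g(\alpha_p,\alpha_q)\le10L$, the three squared distances on the right are below the cap $25L$, so $K'_{pq}-K_{pq}$ is negligible. Otherwise $\|x_p-x_q\|^2\ge L$, and $K_{pq}$ itself is negligible.

Up to negligible error, then, $K'$ is the kept principal submatrix of $K$ padded with zeros. In particular $0\le K'_{pq}\le2$. By interlacing, $\lambda_{D+1}(K')$ exceeds $\lambda_{D+1}(K)$ by at most a negligible amount. Also $K'V-V\Lambda$ is negligible, where $KV=V\Lambda$.

Now let $A$ be symmetric with $\|A-K'\|\le\gamma T/3$. The min-max principle on the span of $V$, Weyl's inequality and (2) give

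$$\lambda_D(A)\ge\frac{\gamma T}2,\qquad \|\sin\Theta(V,V_A)\|_F\lesssim\frac{\|(A-K')V\|_F}{T}+\frac{\rho_*}{\sqrt m}. \tag{14}$$

**Step 2: the residual $R$ is small.** We have $\sum_j\eta_{pj}\le L$, and so $\sum_j\bar\eta_j\le L$. We also claim that

$$\bar\eta_j\lesssim\ell^5m^{1-\delta}.$$

For $\delta=1$ this is immediate. For $\delta>1$, condition (1) gives $\operatorname{tail}_m(K^{(j)})\lesssim Tm^{1-\delta}$. The vectors $z_p^{(j)}$ with a common anchor have a principal submatrix of $K^{(j)}$ as their kernel matrix. By interlacing and Lemma 4, some subspace of dimension at most $m$ fits them with total squared error $\lesssim LTm^{1-\delta}$. The sum of these subspaces over the $\ell$ anchors has dimension at most $\ell m$, which proves the claim.

Using $m_j\ge m$ for one branch of $\rho_*$, and $m_j\ge mJ\bar\eta_j/L$ for the other, we get

$$\sum_j\frac{\bar\eta_j^2}{m_j}\lesssim\min\Big\{\ell^{10}Jm^{1-2\delta},\frac{L^2}{Jm}\Big\}\le\ell^{10}\rho_*.$$

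Consequently, with rounding included,

$$\rho_*\le\omega_{pq}^2\le2\ell^8/m,\qquad \sum_{p,q}\omega_{pq}^2\lesssim\ell^{10}T^2\rho_*. \tag{15}$$

Before rounding, $R_{pq}$ is a sum of independent centered sub-exponential variables, one for each row of each $\Psi_j$. A row of $\Psi_j$ contributes a term of $\psi_1$-norm $O(\sqrt{\eta_{pj}\eta_{qj}}/m_j)$. The squares of these norms sum to $O(\omega_{pq}^2)$. By Bernstein's inequality [18, Thm. 2.8.1], such a sum exceeds $\ell\omega_{pq}/2$ in absolute value with probability at most $2e^{-c'\ell}$, for an absolute $c'>0$.

Take a union bound over $p,q$. The cases $p=q$ show that $\sum_j\|\Psi_jr_p^{(j)}\|^2\le L+1$, so rounding changes $R$ negligibly. Thus, with probability at least $0.99$,

$$|R_{pq}|\le\ell\omega_{pq}\le1\quad\text{for all }p,q.$$

Assume this event too. Then

$$0\le\hat K_{pq}\le2e,\qquad |(E_1)_{pq}|\lesssim\ell\omega_{pq},\qquad |(E_2)_{pq}|\lesssim\ell^2\omega_{pq}^2. \tag{16}$$

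By (15), $\|E_1\|_F\lesssim\ell^6T\sqrt{\rho_*}\le T/\sqrt\ell$. For large $C_*$ we may therefore apply (14) to $\hat K$. Together with the eigenvalue equation for $U$, it gives

$$\|QV\|_F\lesssim\ell^6\sqrt{\rho_*},\qquad \|U_q\|\le\frac{2e\sqrt T}{\lambda_D(\hat K)}\lesssim\frac1{\sqrt T}, \tag{17}$$

where $U_q$ is any row of $U$.

**Step 3: the sampling errors are small.** Condition on the first two rounds. Up to negligible rounding, $\Delta=Y-K'U$ equals $(\tilde E_2-E_2)U$. Within a row, the entries of $\tilde E_2-E_2$ are independent and centered, and they vanish when $\pi_{pq}=1$. By (15)–(17),

$$\mathbb E\|(\tilde E_2-E_2)U\|_F^2\le\sum_{\pi_{pq}<1}\frac{(E_2)_{pq}^2\|U_q\|^2}{\pi_{pq}}\lesssim\frac{\ell^4\rho_*}{m}\sum_{p,q}\omega_{pq}^2\lesssim\frac{\ell^{14}T^2\rho_*^2}{m}.$$

By Markov's inequality, with probability at least $0.99$,

$$\|\Delta\|_F\lesssim\ell^7T\rho_*/\sqrt m. \tag{18}$$

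Next we use the matrix Bernstein inequality [19]. For independent centered symmetric $T\times T$ matrices $X_i$ with $\|X_i\|\le a$ and $\|\sum_i\mathbb EX_i^2\|\le v$, it states that

$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2T\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$

Split $\tilde E_1-E_1$ over the pairs $p\le q$. By (15) and (16), each entry is $\lesssim\ell T\sqrt{\rho_*}/m$ in absolute value and has variance $\lesssim\ell^2T\rho_*/m$. We may thus take $a\lesssim\ell T\sqrt{\rho_*}/m$ and $v\lesssim\ell^2T^2\rho_*/m$. With probability at least $0.99$,

$$\|\tilde E_1-E_1\|\lesssim\ell^2T\sqrt{\rho_*/m}. \tag{19}$$

**Step 4: the output is accurate.** From $K'=K'UU^\top+U(K'U)^\top Q+QK'Q$, we obtain

$$W-K'=\Delta U^\top+U\Delta^\top Q+Q(\tilde E_1-E_1)Q.$$

Let $A=(W+W^\top)/2$. By (18) and (19), $\|A-K'\|\lesssim\ell^7T/m$, so (14) applies for large $C_*$. By (17)–(19),

$$\|(A-K')V\|_F\le2\|\Delta\|_F+\|\tilde E_1-E_1\|\,\|QV\|_F\lesssim\ell^8T\rho_*/\sqrt m .$$

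Hence

$$\|\sin\Theta(V,\hat V)\|_F\lesssim\frac{\ell^8\rho_*}{\sqrt m}\le\ell^8\Big(\frac bm\Big)^{3/2}\frac{\rho(b)}{\sqrt b}\le\ell^{-11}\frac{\rho(b)}{\sqrt b}.$$

For large $C_*$, the error is at most $\rho(b)/\sqrt b$.

**Step 5: the cost.** Round 1 sends $J\ell T$ numbers. Round 2 sends $O(J\ell mT)$ numbers, because $\sum_jm_j\le3Jm$. By (15) and Markov's inequality, $O(\ell^{10}mT)$ pairs are selected with probability at least $0.99$. Round 3 then sends $O(J\ell^{10}mT)$ numbers.

On the events above, every transmitted number is bounded by a fixed power of $JT\ell$ and takes $O(\ell)$ bits. The total is $\tilde O(JbT)$ bits, and the protocol aborts if it would exceed this budget. The five failure probabilities sum to at most $0.05$. $\blacksquare$

### C. Proof of (5)

Let $K_r^{(j)}$ be the rank-$r$ truncation of $K^{(j)}$, and let $K_r=K_r^{(1)}\circ\cdots\circ K_r^{(J)}$. Telescoping gives

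$$K-K_r=\sum_j(K^{(j)}-K_r^{(j)})\circ C_j,$$

where each $C_j$ is positive semidefinite with diagonal entries at most one. By the Schur product theorem,

$$0\preceq K-K_r\preceq\sum_j\lambda_{r+1}(K^{(j)})\,I.$$

In particular, $\lambda_{D+1}(K_r)\le\lambda_{D+1}(K)$. Now (2), with $A=K_r$ and $W=V$, gives (5). Under (1) and for $r\le T$, rounding the messages to $O(\log(JT))$ bits per number preserves the bound $O(Jr^{-\delta})$. $\blacksquare$
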